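# Remainder-Free Frequency Recovery in Overparameterized Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theory of frequency recovery bounds the error of a diffusion model on the $k$ lowest Fourier coordinates by a $k$-dimensional statistical rate plus two remainders, which measure cross-frequency dependence and high-frequency energy. Neither remainder decreases with the sample size, and each cutoff needs a separately tuned network. We remove both remainders. A frequency-ordered parallel network, trained once by full-frequency denoising score matching with weight decay, attains the minimax rate $n^{-2\beta/(2\beta+k)}$, up to logarithms, at all cutoffs simultaneously. The guarantee covers the score risk of its low-frequency subnetworks and the projected KL error of the usual reverse sampler. The bound is independent of the ambient dimension and of the number of branches, and training does not use the smoothness $\beta$. Frequencies above the cutoff need only satisfy a second-moment bound. A coarse-to-fine variant attains the same KL bound with polynomially many parameters.

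## 1 Introduction

Diffusion models are nearly minimax optimal estimators of smooth distributions (Oko et al., 2023). In dimension $d$, however, the optimal KL rate $n^{-2\beta/(2\beta+d)}$ is very slow, and it says little about coarse features that involve only a few coordinates.

Anonymous (2026), cited below as [FR], studies such features through a Fourier cutoff $w$ that retains $k=\min\{d,2w+1\}$ coordinates. For data with a positive $\beta$-Hölder density relative to an isotropic Gaussian, Theorem 5.1 of [FR] bounds the low-frequency score risk of a norm-constrained parallel ReLU network of depth $L$ by

$$
\widetilde O\big(L^2d^5n^{-\gamma_L}\big)+O(I_w)+O\big(E_w^{\beta\wedge1}\big),\qquad \gamma_L\uparrow\frac{2\beta}{2\beta+k}. \tag{1.1}
$$

Here $I_w$ is the mutual information between retained and discarded frequencies, and $E_w$ is the energy of the discarded ones. The same bound is proved for the projected KL error.

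Under the assumption of [FR], $E_w$ is at least a constant multiple of $d-k$ (see its Appendix B.2). Hence (1.1) tends to zero only at the full cutoff. For general data in the class, the only vanishing bound it gives on a projected KL error is the ambient rate. The gap to the $k$-dimensional minimax rate is attributed there to training on all frequencies. This leads to our question.

*Can one model, trained once on all frequencies, recover every low-frequency marginal at its own minimax rate?*

The answer is yes. Our contributions are as follows.

- **Approximation (Theorem 4.2).** We assign one parallel ReLU network to each Fourier coordinate. A martingale inequality shows that the first $k$ networks together incur only the error of approximating one $k$-variate function.

- **Score estimation (Theorem 5.1).** One minimizer of the full denoising loss satisfies (1.1) at every cutoff, with both remainders and the factor $d^5$ removed. Its weight decay does not depend on a target cutoff or on the smoothness. Only the retained marginal must be regular, and it may have an unknown, decaying spectrum.

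- **Distribution recovery (Propositions 5.2–5.4).** All low-frequency projections of the single generated distribution are minimax optimal up to logarithms. This holds uniformly over growing cutoffs, and also for a cascade of polynomial size.

The main theorem keeps the forward process, the loss and the reverse SDE of [FR], on a longer time interval. It changes how the parallel networks are assembled into a score. We do not claim these rates for the unmasked network of [FR]. For the score risk, Section 5.1 shows that no single vector field can attain them at two cutoffs.

## 2 Related Work

**Frequency-aware generation.** Coarse-to-fine diffusion is used by Ho et al. (2022) and Guth et al. (2022). Karimian et al. (2026) study how many spectral directions a sampler must keep. Asadi (2026) compares the KL risks of multiresolution and diffusion learning for an Ising model. The closest work is [FR], from which we take the problem, the risk and the parallel network class. Asking one estimator to be optimal for many derived quantities resembles the plug-in property of Bickel and Ritov (2003).

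**Statistical theory.** Optimal or nearly optimal rates are known for full distributions (Oko et al., 2023; Dou et al., 2024; Miyatake, 2026) and for conditional ones (Fu et al., 2024). These results do not give faster rates for marginals of full-dimensional data. In growing dimension, polynomial approximation gives the rate $\log k/\log n$ for Lipschitz regression (Bizeul and Klartag, 2025) and sample complexities for laws of bounded curvature (Baliga, 2026). We borrow that mechanism for large cutoffs and do not claim this type of rate as new.

**Borrowed tools.** The link between integrated score matching and likelihood appears in Lyu (2009), Song et al. (2021) and Chewi et al. (2025). Our output layer is the ratio formula of the Schrödinger–Föllmer sampler (Huang et al., 2021), applied to an autoregressive energy model (Nash and Durkan, 2019). That weight decay makes deep parallel networks sparse is due to Zhang and Wang (2023). Our oracle inequality follows Barron and Cover (1991).

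## 3 Diffusion Models, Fourier Coordinates, and Score Networks

Throughout, $\ell=\log n$, $\gamma_k=\mathsf N(0,I_k)$, and $[u]_a^b$ is $u$ clipped to $[a,b]$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the standard Gaussian $L^2$ norm. The data $X^{(1)},\dots,X^{(n)}$ are i.i.d. from a law $P$ on $\mathbb R^d$ with $\mathbb E|X|^2\le nd$, and $\mathbb P_n$ is their empirical measure.

### 3.1 Forward and Backward Processes

The forward process is $dX_t=-\frac12X_t\,dt+dW_t$. Its law $P_t$ is that of $\alpha_tX_0+\sigma_tZ$, where $\alpha_t=e^{-t/2}$, $\sigma_t^2=1-e^{-t}$ and $Z$ is standard Gaussian. Its semigroup is $K_tF(x)=\mathbb EF(\alpha_tx+\sigma_tZ)$. The denoising loss of a field $s$ at a point $x$ is

$$
\mathsf L(s;x)=\int_{t_0}^T\mathbb E\big|s(\alpha_tx+\sigma_tZ,t)+Z/\sigma_t\big|^2dt. \tag{3.1}
$$

Given $\widehat s$, the generated law $\widehat P$ is the law at time $T-t_0$ of

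$$
d\widehat X_u=\big[\widehat X_u/2+\widehat s(\widehat X_u,T-u)\big]du+d\overline W_u,\qquad \widehat X_0\sim\gamma_d. \tag{3.2}
$$

### 3.2 Fourier Coordinates

We work in the real orthonormal Fourier basis, ordered by frequency. The low-pass projector $\Pi_w$ then keeps $x_{\le k}=(x_1,\dots,x_k)$. A superscript $k$ on a law denotes the marginal of these coordinates, and $p_t^k$ is the density of $P_t^k$. The score risk of [FR] is

$$
\mathcal R_w(s)=\int_{t_0}^T\mathbb E\big|s(X_t,t)_{\le k}-\nabla\log p_t^k(X_{t,\le k})\big|^2dt .
$$

### 3.3 Score Network Architecture

Fix $L=\lceil\ell^{10}\rceil$, a sufficiently large absolute constant $W$, and any $M\ge n$. Let $\mathcal N_p$ be the parameter set of scalar networks $g_\theta=g^{\rm out}(g^1,\dots,g^M)$ on $\mathbb R^p$ with the following properties.

- The branches $g^i$ and the head $g^{\rm out}$ are ReLU networks of depth $L$ and width $W$.
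- The squared weights and biases of all branches sum to $\|\theta\|^2\le n$.
- Those of the head sum to at most $WL$.

This is the parallel architecture (3.5) of [FR].

Put $\eta=e^{-dL^2}$, $t_0=\eta$ and $T=\log(1/\eta)$. Let $\nu$ be any law on $\mathbb R$ within 2-Wasserstein distance $\eta$ of $\gamma_1$. For $\theta=(\theta_1,\dots,\theta_d)\in\prod_j\mathcal N_j$, set $\bar g_j=[g_{\theta_j}]_{-\ell^4}^{\ell^4}$ and

$$
\rho_j^\nu(x_{\le j})=\frac{e^{\bar g_j(x_{\le j})}}{\int e^{\bar g_j(x_{<j},z)}\nu(dz)},\qquad F_k^\nu=\prod_{j\le k}\rho_j^\nu,
$$

$$
s_\theta^k(x,t)=-x+\frac{\alpha_t}{\sigma_t}\,\frac{\int z\,F_k^\nu(\alpha_tx+\sigma_tz)\,\nu^{\otimes d}(dz)}{\int F_k^\nu(\alpha_tx+\sigma_tz)\,\nu^{\otimes d}(dz)} . \tag{3.3}
$$

If $\nu$ has finite support, this is a finite network of weight-tied copies, combined by fixed exponentials, products and quotients. The full score network is $s^d_\theta$. Switching off the factors above $k$ gives its subnetwork $s^k_\theta$.

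We drop the superscript $\nu$ when $\nu=\gamma_1$. Then $Q_\theta=F_d\gamma_d$ is a probability law, and its marginals are $Q_\theta^k=F_k\gamma_k$.

The estimator is any measurable minimizer

$$
\widehat\theta\in\arg\min_\theta\Big\{\mathbb P_n\mathsf L(s^d_\theta;\cdot)+\sum_{j=1}^d\lambda_j\|\theta_j\|^2\Big\},\qquad\lambda_j=\frac{j\,\ell^{40}}n . \tag{3.4}
$$

A minimizer exists by compactness. Only the full network and the unprojected data enter (3.4), and all hyperparameters depend on $n$ and $d$ alone.

## 4 Parallel Networks Approximate the Low-Frequency Law

We use the Hölder norm of [FR]. For $q=\lceil\beta\rceil$, the norm $\|f\|_{\mathcal H^\beta}$ is the largest supremum of the operator norms of the derivatives of order less than $q$, plus the $(\beta-q+1)$-Hölder seminorm of the derivative of order $q-1$.

**Assumption 4.1** (*Regularity at the cutoff $w$*). We have $X_{\le k}=SY$, where $n^{-1}I\preceq SS^\top\preceq\ell I$ and $Y\sim f\gamma_k$, with $f\ge c>0$ and $\|f\|_{\mathcal H^\beta}\le H$.

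The assumption of [FR] is the case $k=d$ with $S$ a fixed multiple of the identity. It implies Assumption 4.1 at every cutoff, because Gaussian integration preserves both bounds on $f$. Here the retained frequencies may be correlated and have decaying variances, and the remaining ones need not have a density.

From now on, $\lesssim$, $O(\cdot)$ and "large $n$" depend only on $(\beta,c,H)$. Define

$$
\psi_n(k)=\min\left\{(k\ell)^\beta\Big(\frac{\ell^{50}}n\Big)^{\frac{2\beta}{2\beta+k}},\ \Big(\frac{\log(e+k/\ell)}{\ell}\Big)^{\beta\wedge1}\right\}.
$$

**Theorem 4.2** (Approximation). Suppose Assumption 4.1 holds, $k\le n^{1/4}$, and $n$ is large. There are $\theta_j\in\mathcal N_j$, $j\le k$, such that

$$
\mathrm{KL}(P^k\|Q_\theta^k)+\sum_{j\le k}\lambda_j(1+\|\theta_j\|^2)\lesssim\psi_n(k).
$$

The proof is in Appendix A.

**Active branches.** Each active branch, except one for the Gaussian part, represents a plane wave. Plane waves remain plane waves under marginalization and linear changes of variables. One expansion of $f$ therefore serves all $k$ conditional densities, whatever $S$ is.

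**No accumulation across frequencies.** Bounding the $k$ conditional errors separately would lose a factor $k$. They are controlled by martingale increments and by a martingale paraproduct, and both sum without this loss.

## 5 Score Estimation and Distribution Recovery

### 5.1 Score Estimation at All Cutoffs

**Theorem 5.1** (Remainder-free score estimation). Let $\widehat\theta$ be given by (3.4). For every cutoff $w$ at which Assumption 4.1 holds, with $k\le n^{1/4}$ and $n$ large,

$$
\mathbb E\,\mathcal R_w\big(s^k_{\widehat\theta}\big)\lesssim\psi_n(k).
$$

In particular, under the assumption of [FR] with $d$ fixed, the risk is $\widetilde O(n^{-2\beta/(2\beta+k)})$ for every $w$.

The proof is in Appendix B.

**Comparison with (1.1).** The same $\widehat\theta$ serves all cutoffs, even if their smoothness indices differ. The bound contains no remainder and does not depend on $d$ or $M$. Our time interval contains that of [FR], so the risk on the shorter interval is bounded too.

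**Growing cutoffs.** The explicit bound (B.29) of [FR] contains a factor $(\log n)^{68k}$. It is therefore informative only for $k=O(\sqrt{\log n/\log\log n})$. In contrast, $\psi_n(k)\to0$ whenever $k=n^{o(1)}$.

**Why a subnetwork is needed.** Let $w<w'$ retain $k<k'$ coordinates. For any field $s$, the triangle inequality gives

$$
\mathcal R_w(s)^{1/2}+\mathcal R_{w'}(s)^{1/2}\ge\Big(\int_{t_0}^T\mathbb E_{P_t}\big|(\nabla\log p_t^{k'})_{\le k}-\nabla\log p_t^k\big|^2dt\Big)^{1/2}.
$$

If the right side vanishes, the first $k$ and the next $k'-k$ coordinates are independent at some $t>0$. Dividing characteristic functions by their Gaussian factors gives independence at $t=0$. So for dependent frequencies, no single vector field is consistent at both cutoffs.

### 5.2 Distribution Recovery

Sampling needs no choice of cutoff.

**Proposition 5.2** (Simultaneous recovery). Let $\widehat P$ be generated by (3.2) with the full network $s^d_{\widehat\theta}$. For every cutoff as in Theorem 5.1,

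$$
\mathbb E\,\mathrm{KL}\big((\Pi_w)_\sharp P\,\big\|\,(\Pi_w)_\sharp\widehat P\big)\lesssim\psi_n(k).
$$

**A model of polynomial size.** Our choice of $\nu$ uses up to $\exp(O(d^2L^2))$ tied copies in (3.3). They can be avoided by noising one coordinate at a time. Put $t_1=e^{-\ell^2}$ and $T_1=\ell^2$. For $\theta_j\in\mathcal N_{j+1}$, let

$$
s_{\theta_j}(x_{<j},z,t)=\big[g_{\theta_j}(x_{<j},z,t)\big]_{-\ell^2/\sigma_t}^{\ell^2/\sigma_t}.
$$

Choose $\theta_j$ to minimize $\mathbb P_nl_{\theta_j}+\lambda_j\|\theta_j\|^2$, where

$$
l_{\theta_j}(x)=\int_{t_1}^{T_1}\mathbb E\big(s_{\theta_j}(x_{<j},\alpha_tx_j+\sigma_tZ,t)+Z/\sigma_t\big)^2dt . \tag{5.1}
$$

Generate the coordinates in order. For coordinate $j$, run the scalar version of (3.2) from forward time $T_1$ to $0$, conditioning on the coordinates already generated and using score zero below $t_1$. Call the resulting law $\widetilde P$. With $M=n$, this model has $O(nd(d+L))$ parameters.

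**Proposition 5.3** (Cascade). For every cutoff as in Theorem 5.1, $\mathbb E\,\mathrm{KL}(P^k\|\widetilde P^k)\lesssim\psi_n(k)$.

**Optimality.** For fixed $k$, these rates match the lower bound (5.4) of [FR] up to logarithms. To cover growing cutoffs, we record a version with uniform constants.

**Proposition 5.4** (Lower bound). Let $0<c<1<H$, let $n$ be large, and let $k\le n$. Over laws satisfying Assumption 4.1 and all estimators,

$$
\inf_{\widehat P}\sup_P\mathbb E\,\mathrm{KL}(P^k\|\widehat P^k)\gtrsim
\begin{cases}k^{-\beta}n^{-2\beta/(2\beta+k)},&\text{for all }k,\\[2pt] \big(\log(e+k/\ell)/\ell\big)^{\beta},&\text{for }k\ge\ell.\end{cases}
$$

Thus $\psi_n(k)$ is optimal up to a power of $\log n$ that does not depend on $k$. The minimax risk is nondecreasing in $k$, so it tends to zero only if $k=n^{o(1)}$. A single model therefore recovers every cutoff that any estimator can recover uniformly over the class. The three propositions are proved in Appendix C.

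## 6 Conclusion

Training on all frequencies need not cost accuracy at low frequencies. When the parameterization respects the frequency order, one weight-decayed model is nearly minimax optimal at every cutoff, however the high frequencies depend on the low ones.

The results concern global minimizers and continuous-time samplers, and the logarithmic exponents are not optimized. It remains open whether an unmasked score network attains the projected KL rate for every $\beta$.

## A Proof of Theorem 4.2

The helper lemmas and the standard facts (F1)–(F4) are in Appendix D.

**Step 1: reduce to triangular coordinates.** The Hölder norm and $\gamma_k$ are rotation invariant. We may therefore take $S$ lower triangular, with diagonal entries $\tau_j\in[n^{-1/2},\ell^{1/2}]$. With $y=S^{-1}x_{\le k}$, the vector $y_{\le j}$ is a linear function of $x_{\le j}$.

Set $m=n/(k^2\ell^{50})$. For large $n$ we have $k\le m$ and $\ell/3\le\log m\le\ell$. Since $k^{4\beta/(2\beta+k)}\lesssim1$, Lemma D.1 gives a sum $\phi$ of $N\le m$ plane waves such that $e=f-\phi$ satisfies

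$$
\|e\|_2^2+k^2\ell^{50}N/n\lesssim\psi_n(k). \tag{A.1}
$$

Let $f_j,\phi_j,e_j$ be the conditional expectations of $f,\phi,e$ given $y_{\le j}$ under $\gamma_k$. Each $\phi_j$ is again a sum of $N$ plane waves, with coefficients and frequencies no larger than those of $\phi$.

The conditional density of $X_j$ given $X_{<j}$, relative to $\gamma_1$, is

$$
\rho_j^*=e^{\chi_j}\varrho_j,\qquad\varrho_j=\frac{f_j}{f_{j-1}},\qquad\chi_j=\frac{x_j^2-y_j^2}2-\log\tau_j .
$$

By the chain rule,

$$
\mathrm{KL}(P^k\|Q_\theta^k)=\sum_{j\le k}R_j(\theta_j),\qquad R_j(\theta_j)=\mathbb E_P\log(\rho_j^*/\rho_j)\ge0. \tag{A.2}
$$

**Step 2: approximate all conditionals together.** Let $\kappa=H/c$ and

$$
u_j=\Big[1+\frac{\phi_j-\phi_{j-1}}{[\phi_{j-1}]_c^H}\Big]_{1/\kappa}^{\kappa}.
$$

Since $f_{j-1}\in[c,H]$ and $\varrho_j=1+(f_j-f_{j-1})/f_{j-1}\in[1/\kappa,\kappa]$,

$$
|\varrho_j-u_j|\le c^{-1}|e_j-e_{j-1}|+c^{-2}|e_{j-1}|\,|f_j-f_{j-1}| .
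$$

Orthogonality of martingale increments and Lemma D.2 give $\sum_j\|\varrho_j-u_j\|_2^2\lesssim\|e\|_2^2$.

Let $U_j=\int u_j\,\gamma_1(dy_j)$. Then $u_j/U_j\in[\kappa^{-2},\kappa^2]$ and $|U_j-1|\le\int|u_j-\varrho_j|\,\gamma_1(dy_j)$. Hence

$$
\|\varrho_j-u_j/U_j\|_2\le(1+\kappa^2)\|\varrho_j-u_j\|_2 .
$$

Bounding each conditional KL divergence by the $\chi^2$ divergence, and using $f_{j-1}\le H$, we obtain

$$
\sum_{j\le k}\mathbb E_P\log\frac{\varrho_j}{u_j/U_j}\lesssim\|e\|_2^2. \tag{A.3}
$$

**Step 3: build the networks.** Apply Lemma D.3 with one branch for $\chi_j$ and one for each plane wave. A wave's branch outputs its contributions to $\phi_j$ and $\phi_{j-1}$. This gives $\theta_j\in\mathcal N_j$ with $\|\theta_j\|^2=O(NL)$ and

$$
|g_{\theta_j}-\chi_j-\log u_j|\le n^{-2}\quad\text{on }[-n,n]^j .
$$

With $Z_j=\int e^{\bar g_j}\gamma_1(dx_j)$, we have

$$
R_j(\theta_j)=\mathbb E_P\log\frac{\varrho_j}{u_j/U_j}+\mathbb E_P[\chi_j+\log u_j-\bar g_j]+\mathbb E_P\log\frac{Z_j}{U_j}. \tag{A.4}
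$$

The event $\max_{i\le k}|X_i|\le\ell^{3/2}$ fails with probability at most $2Hke^{-\ell^2/2}$. On this event the upper clip in $\bar g_j$ is inactive, so the second integrand in (A.4) is at most $n^{-2}$.

For the third integrand, note that $e^{\chi_j}\gamma_1(dx_j)=\gamma_1(dy_j)$ at fixed $x_{<j}$. On the same event,

$$
Z_j\le e^{n^{-2}}U_j+e^{-\ell^4}+e^{\ell^4}\gamma_1(|x_j|>n)\le(1+O(n^{-2}))U_j .
$$

Off the event, both integrands are at most $X_j^2+2\ell^4$. By Cauchy–Schwarz, the last two terms of (A.4) are therefore at most $O(n^{-2})$.

Finally, $\sum_{j\le k}\lambda_j(1+\|\theta_j\|^2)\lesssim k^2\ell^{50}N/n$. The theorem follows from (A.1)–(A.4) and $k/n^2\le\psi_n(k)$. ∎

## B Proof of Theorem 5.1

We show that the denoising loss splits into one term per coordinate, up to a negligible error, and then treat each term separately.

Let $\Gamma$ denote a quantity of size $\exp(O(dL\ell))$ that may change between occurrences and does not depend on $\theta$ or $M$. For large $n$, uniformly in $d$, we have $\Gamma\sqrt\eta\le n^{-2}$. Also $\int_{t_0}^T\sigma_t^{-2}dt\le2T\le\Gamma$ and $\mathbb E|X|\le\Gamma$.

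**Step 1: remove the quadrature.** Multiplying layer norms shows that each $g_{\theta_j}$ is $e^{O(L\ell)}$-Lipschitz. For every $k\le d$, the functions $F_k^\nu$ and $F_k$ therefore take values in $[1/\Gamma,\Gamma]$ and are $\Gamma$-Lipschitz. Coupling $\nu$ optimally with $\gamma_1$ in the normalizers gives $|F_k^\nu-F_k|\le\Gamma\eta$.

Let $\bar s^k_\theta=-x+\nabla\log K_tF_k$. By Gaussian integration by parts, this is (3.3) with $\nu=\gamma_1$. Using the product coupling in the numerator and denominator of (3.3) gives, for all $x$ and $t$,

$$
\sigma_t|s_\theta^k-\bar s_\theta^k|\le\Gamma\eta,\qquad\sigma_t|\bar s_\theta^k+x|\le\Gamma. \tag{B.1}
$$

The Lipschitz bound and $\int F_k\,d\gamma_k=1$ also give

$$
|\log K_{t_0}F_k(x)-\log F_k(x)|+|\log K_TF_k(x)|\le\Gamma\sqrt\eta\,(1+|x|). \tag{B.2}
$$

**Step 2: split the loss.** Fix $x$, and let $\pi_t=\mathsf N(\alpha_tx,\sigma_t^2I)$. The score of $\pi_t$ at $\alpha_tx+\sigma_tZ$ is $-Z/\sigma_t$. The field $\bar s_\theta^d$ is the score of $Q_{\theta,t}=(K_tF_d)\gamma_d$, the forward evolution of $Q_\theta$. By (F1),

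$$
\mathsf L(\bar s^d_\theta;x)=2\,\mathrm{KL}(\pi_{t_0}\|Q_{\theta,t_0})-2\,\mathrm{KL}(\pi_T\|Q_{\theta,T}).
$$

Thus, for a function $a(x)$ that does not depend on $\theta$,

$$
\mathsf L(\bar s^d_\theta;x)=a(x)-2\int\log K_{t_0}F_d\,d\pi_{t_0}+2\int\log K_TF_d\,d\pi_T .
$$

Apply (B.2) and the Lipschitz bound on $\log F_d$. Then replace $\bar s_\theta^d$ by $s_\theta^d$, using (B.1) and factoring the difference of squares in (3.1). Uniformly in $\theta$,

$$
\Big|\mathsf L(s^d_\theta;x)-a(x)+2\sum_{j=1}^d\log\rho_j(x_{\le j})\Big|\le\Gamma\sqrt\eta\,(1+|x|). \tag{B.3}
$$

The parameter set is a product, and $\rho_j$ depends only on $\theta_j$. Compare $\widehat\theta$ with parameters that differ from it only in block $j$. By (B.3), $\widehat\theta_j$ minimizes

$$
\mathbb P_n(-\log\rho_j)+\tfrac12\lambda_j\|\theta_j\|^2
$$

over $\mathcal N_j$, up to an error $\zeta$ with $\mathbb E\zeta\le n^{-2}$. The coordinates above the cutoff enter only through $\zeta$.

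**Step 3: apply the oracle inequality.** Fix $j\le k$. We check Lemma D.5 for the loss $-\log\rho_j$ and the risk $R_j$. Any two losses differ by at most $V_0=4\ell^4$.

For all real $v$,

$$
\min\{v^2,V_0^2\}\le(2+V_0)(e^{-v}-1+v).
$$

For $v\le0$ this follows from Taylor's formula. For $0\le v\le V_0$ it follows from $e^{-v}\ge(2-v)/(2+v)$, and for $v>V_0$ from monotonicity.

Take $v=\log(\rho_j^*/\rho_j)$, for which $\mathbb E_Pe^{-v}=1$. Then $\mathbb E_P\min\{v^2,V_0^2\}\le(2+V_0)R_j$. If $v,v'$ correspond to two parameters, then $|v-v'|\le V_0$, so

$$
(v-v')^2\le2\min\{v^2,V_0^2\}+2\min\{v'^2,V_0^2\}.
$$

The variance condition of Lemma D.5 thus holds with $V=9\ell^4$.

Next, suppose two networks differ by at most $\delta(1+|x_{\le j}|)$, where $\delta=n^{-5}$. Jensen's inequality gives

$$
\int e^{\delta|z|}\rho_j(x_{<j},z)\,\gamma_1(dz)\le(4e^{2\ell^4})^\delta ,
$$

which controls the ratio of the two normalizers. The two losses therefore differ by at most $\delta(4+2|x_{\le j}|+2\ell^4)$, whose mean is at most $1/n$. Lemma D.4 supplies the required nets with $h=j\ell^{32}$, and $\lambda_j/2\ge2V(h+1)/n$.

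Apply Lemma D.5 with the comparators of Theorem 4.2 and sum over $j\le k$. By (A.2),

$$
\mathbb E\,\mathrm{KL}(P^k\|Q^k_{\widehat\theta})\lesssim\psi_n(k). \tag{B.4}
$$

**Step 4: return to the score.** The first $k$ components of $\bar s^k_\theta$ form the score of $Q^k_{\theta,t}$. By (F1) and data processing,

$$
\mathcal R_w(\bar s_\theta^k)\le2\,\mathrm{KL}(P^k\|Q^k_\theta).
$$

By (B.1), $\mathcal R_w(s^k_\theta)\le2\mathcal R_w(\bar s^k_\theta)+n^{-2}$. Now use (B.4). ∎

## C Proofs of the Distribution Recovery Results

### C.1 Proof of Proposition 5.2

Condition on the data and write $Q=Q_{\widehat\theta}$. Let $D_2(Q\|R)=\log\int(dQ/dR)\,dQ$ be the Rényi divergence of order two. The Donsker–Varadhan inequality, applied to $\log(dQ^k_{t_0}/d\widehat P^k)$, and data processing give

$$
\mathrm{KL}(P^k\|\widehat P^k)\le2\,\mathrm{KL}(P^k\|Q^k_{t_0})+D_2(Q_{t_0}\|\widehat P).
$$

By (B.2), $\mathrm{KL}(P^k\|Q^k_{t_0})\le\mathrm{KL}(P^k\|Q^k)+n^{-2}$.

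For the second term, compare (3.2) with the exact reversal of $Q_t$. The Hermite expansion gives

$$
D_2(Q_T\|\gamma_d)\le\|K_TF_d-1\|_2^2\le e^{-T}\Gamma .
$$

By (F2) and (B.1), $D_2(Q_{t_0}\|\widehat P)\le\Gamma\eta\le n^{-2}$. The claim follows from (B.4). ∎

### C.2 Proof of Proposition 5.3

Use $f_j,\phi_j,e_j$ from Appendix A. Let $s_j^*$ be the score of $\alpha_tX_j+\sigma_tZ$ given $X_{<j}$, and put $R_j'(\theta_j)=\int_{t_1}^{T_1}\mathbb E(s_{\theta_j}-s_j^*)^2dt$.

**Step 1: estimation.** The score $s_j^*$ is the conditional mean of $-Z/\sigma_t$. Differences of the expected losses (5.1) are therefore differences of $R'_j$. The losses lie in $[0,V_0]$ with $V_0=O(\ell^6)$. By Cauchy–Schwarz,

$$
(l_{\theta_j}-l_{\theta_j'})^2\le4V_0\int_{t_1}^{T_1}\mathbb E_Z(s_{\theta_j}-s_{\theta_j'})^2dt .
$$

This gives the variance condition of Lemma D.5 with $V=8V_0$. It also transfers the nets of Lemma D.4 to the losses, with $h=(j+1)\ell^{32}$. So Lemma D.5 applies with penalty $\lambda_j$.

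**Step 2: approximation.** Write $X_j=\mu_j(X_{<j})+\tau_jY_j$ with $\mu_j$ linear. Put

$$
v=\alpha_t^2\tau_j^2+\sigma_t^2\in[1/n,\ell],\qquad\bar z=z-\alpha_t\mu_j,\qquad \mathcal Ku=\mathbb E\,u\Big(y_{<j},\frac{\alpha_t\tau_j\bar z}v+\frac{\sigma_tZ}{\sqrt v}\Big).
$$

Bayes' formula gives $s_j^*=-\bar z/v+\partial_z\mathcal Kf_j/\mathcal Kf_j$. Define $\tilde s_j=-\bar z/v+\partial_z\mathcal K\phi_j/[\mathcal K\phi_j]_c^H$. Then

$$
|s_j^*-\tilde s_j|\le c^{-1}|\partial_z\mathcal Ke_j|+c^{-2}|\mathcal Ke_j|\,|\partial_z\mathcal Kf_j| .
$$

Consider the reference law $Y\sim\gamma_k$. For $j=1,\dots,k$ in turn, reveal the forward path of $X_j$ backwards from time $T_1$ to $0$. In this filtration, the martingales closed by $f(Y)$ and $e(Y)$ are $\mathcal Kf_j$ and $\mathcal Ke_j$. On $[t_1,T_1]$ they are continuous, with quadratic variation rates $(\partial_z\mathcal Kf_j)^2$ and $(\partial_z\mathcal Ke_j)^2$.

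Use the martingale isometry for the first error term. For the second, use Lemma D.2 along refining partitions, followed by Fatou's lemma. Since $f\le H$,

$$
\sum_{j\le k}\int_{t_1}^{T_1}\mathbb E_P(s_j^*-\tilde s_j)^2dt\lesssim\|e\|_2^2 .
$$

The operator $\mathcal K$ maps $\cos(\omega+\xi y_j)$, where $\omega$ is affine in $y_{<j}$, to

$$
e^{-\sigma_t^2\xi^2/(2v)}\cos(\omega+\xi\alpha_t\tau_j\bar z/v).
$$

Lemma D.3 therefore approximates $\tilde s_j$ within $n^{-2}$ on $[-n,n]^j\times[0,T_1]$, with $\|\theta_j\|^2=O(NL)$.

Gaussian integration by parts gives $\sigma_t|s_j^*|\le|\bar z|/\sqrt v+\kappa$, and $\bar z/\sqrt v$ is standard Gaussian under the reference law. Outside an event of probability $O(ke^{-\ell^2/2})$, the input lies in the box above and the output clip cannot increase the error. The exceptional event contributes $O(n^{-2})$ by Cauchy–Schwarz. Lemma D.5 and (A.1) now give $\sum_{j\le k}\mathbb ER'_j(\widehat\theta_j)\lesssim\psi_n(k)$.

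**Step 3: sampling.** Apply the chain rule and (F2), reaching time $0$ by lower semicontinuity of KL. This gives

$$
\mathrm{KL}(P^k\|\widetilde P^k)\le\sum_{j\le k}\Big\{e^{-T_1}(1+\mathbb EX_j^2)+\tfrac12R'_j(\widehat\theta_j)+\tfrac12\int_0^{t_1}\mathbb E(s_j^*)^2dt\Big\}.
$$

In the last integral, the Gaussian part of $s_j^*$ contributes $O(nt_1)$. By the martingale isometry, the other part is at most a constant times the mean conditional variance of $f_j$ at time $t_1$ under the reference law. Hölder continuity bounds this by $O((nt_1)^{\beta\wedge1})$. The first and last terms in braces are thus $O(n^{-2})$. ∎

### C.3 Proof of Proposition 5.4

Take $S=I$, and let the coordinates above $k$ be independent standard Gaussians. Let $r\ge1$, and let $\mathcal A$ be a set of $N\ge nr^{-\beta}$ nonzero vectors $a\in\mathbb Z_{\ge0}^k$ with $|a|^2\le r$. We first show that the minimax risk is $\gtrsim r^{-\beta}$.

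**Step 1: a random density.** Let $\Phi$ be the standard normal distribution function. The functions $h_a=\sqrt2\cos(2\pi\sum_ia_i\Phi(x_i))$ are centered and orthonormal, and $|\nabla h_a|^2\le4\pi r$. For independent signs $\epsilon_a$, put $g=N^{-1/2}\sum_a\epsilon_ah_a$.

Khintchine's inequality and $h_a^2\le2$ give $\mathbb E\int|g|\,d\gamma_k\ge1/\sqrt6$. For $t=1/(400r)$, the Hermite expansion gives

$$
\mathbb E\|g-K_tg\|_2^2\le\tfrac t2\,\mathbb E\|\nabla g\|_2^2\le2\pi/400 .
$$

Let $u$ be $K_t(\operatorname{sgn}g)$ minus its mean. Since $K_t$ is self-adjoint,

$$
\mathbb E\langle u,g\rangle\ge1/\sqrt6-\sqrt{2\pi}/20\ge1/4 .
$$

Differentiating the Gaussian kernel bounds the operator norm of the $i$th derivative of $u$ by $C_ir^{i/2}$, uniformly in $k$. By interpolation, $\|u\|_{\mathcal H^\beta}\lesssim r^{\beta/2}$. Put $\delta=c_1r^{-\beta/2}$ for a small $c_1\le1/12$. Then $f=1+\delta u$ satisfies Assumption 4.1, with $f\le2$ and $\|f-1\|_2\le\delta$.

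**Step 2: an information bound.** The mutual information between the signs and the sample is at most $n\,\mathbb E\,\mathrm{KL}(f\gamma_k\|\gamma_k)\le n\delta^2$.

Given an estimator, let $\widehat f$ be the density of the part of $\widehat P^k$ that is absolutely continuous with respect to $\gamma_k$. Let $\widehat u$ be the projection of $\min\{\widehat f,2\}-1$ onto the $L^2$ ball of radius $\delta$. Then

$$
\|\delta u-\widehat u\|_2^2\le8\big\|f^{1/2}-\widehat f^{1/2}\big\|_2^2\le8\,\mathrm{KL}(P^k\|\widehat P^k).
$$

For fixed $\widehat u$, Bessel's inequality shows that $\langle\widehat u,g\rangle$ is sub-Gaussian with variance proxy $\delta^2/N$. By (F4),

$$
\mathbb E\langle\widehat u,g\rangle\le\delta\sqrt{2n\delta^2/N}\le\delta/8 .
$$

Since $\|g\|_2=1$, we get $\mathbb E\|\delta u-\widehat u\|_2\ge\delta/8$. The KL risk is therefore at least $\delta^2/512$.

**Step 3: choose $\mathcal A$.** For the first bound, take $\mathcal A=\{1,\dots,b\}^k$ with $b=\lceil n^{1/(2\beta+k)}\rceil$ and $r=kb^2$. This also gives the second bound when $\ell\le k\le20\ell$.

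For $k>20\ell$, take all $0$–$1$ vectors with $r=\lceil\ell/\log(k/\ell)\rceil\le\ell$ ones. There are at least $(k/\ell)^r\ge n$ of them, and $r\lesssim\ell/\log(e+k/\ell)$. ∎

## D Helper Lemmas and Background

We use four standard facts.

**(F1) Entropy dissipation** (Lyu, 2009; Song et al., 2021). Suppose $p_t$ and $q_t$ follow the forward process. For $t>0$, let each be a Gaussian density times a smooth function bounded above and away from zero. Then

$$
\tfrac d{dt}\mathrm{KL}(p_t\|q_t)=-\tfrac12\mathbb E_{p_t}|\nabla\log p_t-\nabla\log q_t|^2 .
$$

**(F2) Girsanov bounds** (see Chen et al., 2023, for the KL form). Consider two diffusions with unit noise and spatially Lipschitz drifts $b,b'$. Their terminal KL divergence is at most the initial one plus $\frac12\int\mathbb E|b-b'|^2dt$, with expectation under the first. Their terminal $D_2$ divergence is at most the initial one plus $\int\sup_x|b-b'|^2dt$.

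**(F3) ReLU multiplication** (Yarotsky, 2017; see also Lemma E.2 of [FR]). For $A\ge2$ and $\varepsilon\le1/2$, the product on $[-A,A]^2$ is approximated within $\varepsilon$ by a ReLU network of depth $O(\log(A/\varepsilon))$. Its width and weights are bounded by absolute constants.

**(F4) Information bound** (Xu and Raginsky, 2017). If $G(u,\epsilon)$ is centered and $\sigma^2$-sub-Gaussian in $\epsilon$ for each fixed $u$, then $\mathbb EG(U,\epsilon)\le\sqrt{2\sigma^2I(U;\epsilon)}$.

### D.1 Plane Waves and Martingales

**Lemma D.1.** Let $\|f\|_{\mathcal H^\beta}\le H$ on $\mathbb R^k$, let $m\ge k$ be large, and put $\mu=\log m$. There is $\phi=\sum_{i\le N}c_i\cos(\xi_i\cdot y+\vartheta_i)$, with $1\le N\le m$ and $|c_i|,|\xi_i|\le e^{O(\mu^3)}$, such that

$$
\|f-\phi\|_2^2+\frac Nm\lesssim\min\Big\{(k\mu)^\beta m^{-\frac{2\beta}{2\beta+k}},\ \Big(\frac{\log(e+k/\mu)}\mu\Big)^{\beta\wedge1}\Big\}.
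$$

*Proof.* We give one construction for each term.

*First term.* We use Jackson's construction. Let $R=2\sqrt\mu$, and fix a smooth $2\pi$-periodic $\omega$ with $\omega(u)=u$ on $[-1,1]$. Put

$$
f^\circ(y)=f\big(R\omega(y_1/R),\dots,R\omega(y_k/R)\big).
$$

The inner map acts coordinatewise, so its derivatives have operator norms bounded independently of $k$. Hence $\|f^\circ\|_{\mathcal H^\beta}\lesssim1$. Since $f^\circ=f$ on $[-R,R]^k$, we also have $\|f-f^\circ\|_2^2\lesssim ke^{-2\mu}\le1/m$.

Let $q=\lceil\beta\rceil$. Let $U$ have independent coordinates with density proportional to $\{\sin(u/(2q+2))/u\}^{2q+2}$. Its characteristic function vanishes outside $[-1,1]^k$, and $\mathbb E|U|^\beta\lesssim k^{\beta/2}$. Set

$$
\phi(y)=\sum_{i=1}^q(-1)^{i+1}\binom qi\,\mathbb Ef^\circ(y+ihU),\qquad h=3Rm^{-1/(2\beta+k)} .
$$

Up to sign, $f^\circ-\phi$ is the mean of a $q$th finite difference with step $hU$. Thus $|f^\circ-\phi|\lesssim(\sqrt k\,h)^\beta$.

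The function $\phi$ is a trigonometric polynomial with bounded coefficients and frequencies in $R^{-1}\mathbb Z^k\cap[-1/h,1/h]^k$. There are at most $m^{k/(2\beta+k)}$ such frequencies. This gives the first bound.

*Second term.* Let $b=\log(e+k/\mu)$, $r=\lfloor\mu/(16b)\rfloor$ and $N=\binom{k+r}r$. The function $v\mapsto v\log(e+ek/v)$ is increasing and bounds $\log N$ at $v=r$. So $\log N\le5b\cdot\mu/(16b)$, and $N\le\sqrt m$.

Let $\pi$ be the $L^2(\gamma_k)$ projection of $f$ onto polynomials of degree at most $r$. By the Hermite expansion, a $\Lambda$-Lipschitz function is within $\Lambda/\sqrt{r+1}$ of this space. This applies directly if $\beta\ge1$. If $\beta<1$, apply it to

$$
y\mapsto\inf_{y'}\{f(y')+Hv^{\beta-1}|y-y'|\},\qquad v=(r+1)^{-1/2},
$$

which is uniformly within $Hv^\beta$ of $f$. In both cases $\|f-\pi\|_2^2\lesssim(r+1)^{-(\beta\wedge1)}$.

The absolute values of the monomial coefficients of $\pi$ sum to at most $HN\,r!=e^{O(\mu\log\mu)}$. Substitute $z_j=(e^{\mathrm i\delta y_j}-1)/(\mathrm i\delta)$ for $y_j$, with $\delta=e^{-\mu^2}$, and let $\phi$ be the real part.

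We have $|z_j|\le|y_j|$ and $|z_j-y_j|\le\delta y_j^2/2$. Telescoping each monomial and using Gaussian moments gives $\|\pi-\phi\|_2\le\delta e^{O(\mu\log\mu)}\le1/m$. The frequencies of $\phi$ are $\delta a$, for the $N$ multi-indices $a$ of degree at most $r$. Its coefficients are at most $(2/\delta)^re^{O(\mu\log\mu)}=e^{O(\mu^3)}$. ∎

The next lemma is a form of the classical martingale Carleson embedding.

**Lemma D.2.** Let $(a_i)_{i=0}^I$ and $(e_i)_{i=0}^I$ be square-integrable martingales in one filtration, with $|a_I|\le H$. Then

$$
\sum_{i=1}^I\mathbb E\,e_{i-1}^2(a_i-a_{i-1})^2\le4H^2\,\mathbb Ee_I^2 .
$$

*Proof.* Let $e_i^*=\max_{j\le i}e_j^2$ and $e^*_{-1}=0$. Summation by parts bounds the left side by

$$
\sum_{j<I}\mathbb E\Big[(e_j^*-e_{j-1}^*)\sum_{i>j}(a_i-a_{i-1})^2\Big].
$$

Given the information at time $j$, the inner sum has mean equal to the conditional variance of $a_I$, which is at most $H^2$. The total is at most $H^2\mathbb Ee_I^*$. Doob's inequality finishes the proof. ∎

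### D.2 ReLU Realization and Covering

Let $A\ge n$ with $\log A=O(\ell^3)$. Call a map *elementary* if it has an absolutely bounded number of variables and operations, all its constants and intermediate values are bounded by $A$, and each operation is one of the following:

- an affine map, a product, a clip or a cosine;
- $e^{-u}$ on $[0,A]$;
- $1/u$ on $[1/A,A]$;
- $\log u$ on $[1/\kappa,\kappa]$.

**Lemma D.3.** On a box in $[-n,n]^p$, let $G(x)=G_0\big(\sum_{i=1}^NG_i(B_ix)\big)$. Suppose that all $G_i$ are elementary, the rows of the matrices $B_i$ have norm at most one, and $N\le n/\ell^{11}$. For large $n$, some $\theta\in\mathcal N_p$ satisfies $\|\theta\|^2=O(NL)$ and $|g_\theta-G|\le n^{-2}$ on the box.

*Proof.* Precede each operation by a clip to its domain. Each operation is then $O(A^2)$-Lipschitz, so it suffices to compute each to accuracy $A^{-O(1)}$. The following recursions do so in $D=O(\log A)$ arithmetic steps, with an absolutely bounded number of registers.

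- For $\cos u$, start at $1-(2^{-D}u)^2/2$ and iterate $v\mapsto2v^2-1$. The error is at most $4^{-D}A^4$.
- For $e^{-u}$, start at $1-2^{-D}u$ and square repeatedly. The error is at most $2^{-D}A^2$.
- For $1/u$, start at $1/A$ and iterate $v\mapsto v(2-uv)$. Each step squares $1-uv$.
- For $\log u$, truncate the geometrically convergent series $\log\kappa-\sum_i(1-u/\kappa)^i/i$.

Each step amplifies errors by at most $A^{O(1)}$. Replace every product by the network of (F3), with accuracy $A^{-O(D)}$. Implement large constants by repeated doubling. Each $G_i$ is then realized at depth $O(D^2\log A)=O(\ell^9)$, with width and weights bounded by absolute constants. Pad with identity layers to depth $L$.

Let branch $i$ output $n$ times its approximation of $G_i(B_ix)$. Its squared parameter norm is $O(L)$. The head sums the branches with weights $1/n$ and applies the network for $G_0$. Its squared norm is at most $WL$ when $W$ is large enough. Set all other branches to zero. ∎

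The following pruning argument adapts Zhang and Wang (2023) and Appendix E.3 of [FR].

**Lemma D.4.** Let $n$ be large, $p\le n$, and $1\le b\le n+1$. The networks in $\mathcal N_p$ with $\|\theta\|^2\le b$ contain an $n^{-5}$-net for the norm $\sup_x|g(x)|/(1+|x|)$, of log-cardinality at most $bp\,\ell^{32}$.

*Proof.* Let $\tau=1/(4WL)$. A branch with squared parameter norm $a<\tau$ has Lipschitz constant at most $a^{L/2}\le\tau^{L/2-1}a$. The head has Lipschitz constant at most $(WL)^{L/2}$. Replacing all such branches by their values at zero therefore changes the output by at most $4WLb\,2^{-L}|x|$.

Each of these values has norm at most $\sqrt{La}$. Together they can be absorbed into the first bias of the head, changing it by at most $\sqrt{WL^2b}$.

At most $4WLb$ branches remain. After reordering, the network has $O(bpL^2)$ parameters, each of size $n^{O(1)}$. Telescoping over layers shows that the map from these parameters to the function is $n^{O(L)}$-Lipschitz in the stated norm. A grid thus gives a cover of radius $n^{-5}/2$ and log-cardinality $O(bpL^3\ell)\le bp\,\ell^{32}$. Choose one member of the class from each ball that meets it. ∎

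### D.3 An Oracle Inequality for Weight Decay

**Lemma D.5.** Let losses $l_\theta$ and risks $R(\theta)\ge0$ satisfy, for all $\theta,\theta'\in\mathcal N_p$,

$$
P(l_\theta-l_{\theta'})=R(\theta)-R(\theta'),\qquad|l_\theta-l_{\theta'}|\le V,\qquad P(l_\theta-l_{\theta'})^2\le V\{R(\theta)+R(\theta')\}.
$$

Let $\varepsilon(x)\ge0$ satisfy $P\varepsilon\le1/n$. Suppose that for each integer $1\le b\le n+1$ there is a set $\mathcal C_b$ of at most $e^{hb}$ parameters, such that every $\theta$ with $\|\theta\|^2\le b$ has $|l_\theta-l_{\theta'}|\le\varepsilon$ for some $\theta'\in\mathcal C_b$.

Let $\lambda\ge2V(h+1)/n$, and let $\widehat\theta$ minimize $\mathbb P_nl_\theta+\lambda\|\theta\|^2$ up to an error $\zeta$. Then for every fixed $\theta^\circ$,

$$
\mathbb ER(\widehat\theta)\le3R(\theta^\circ)+2\lambda(1+\|\theta^\circ\|^2)+2\,\mathbb E\zeta+3/n .
$$

*Proof.* Put $\Delta_\theta=l_\theta-l_{\theta^\circ}$, $a_\theta=\frac12\{R(\theta)-3R(\theta^\circ)\}$ and $u=1/(2V)$. Since $e^{-v}\le1-v+v^2$ for $|v|\le1$, we have $Pe^{-u\Delta_\theta}\le e^{-ua_\theta}$. Define

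$$
\Xi=\max_b\max_{\theta\in\mathcal C_b}\{a_\theta-\mathbb P_n\Delta_\theta-\lambda b\}.
$$

Then $\mathbb Ee^{nu\Xi}\le\sum_{b\ge1}e^{(h-nu\lambda)b}\le1$, so $\mathbb E\Xi\le0$ by Jensen's inequality.

Approximate $\widehat\theta$ in $\mathcal C_b$ with $b=\lfloor\|\widehat\theta\|^2\rfloor+1$. This gives

$$
a_{\widehat\theta}\le\Xi+\mathbb P_n\Delta_{\widehat\theta}+\lambda(1+\|\widehat\theta\|^2)+\tfrac12P\varepsilon+\mathbb P_n\varepsilon .
$$

By near-optimality, $\mathbb P_n\Delta_{\widehat\theta}+\lambda\|\widehat\theta\|^2\le\lambda\|\theta^\circ\|^2+\zeta$. Taking expectations proves the lemma. ∎
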